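\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\cMf}{\cM_{\mathrm{fin}}}
\newcommand{\tcMf}{\widetilde{\cM}_{\mathrm{fin}}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}
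\title[Dual Attainment in Continuous Time]{Dual Attainment for Martingale Schr\"odinger Bridges in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The martingale Schr\"odinger bridge of a stochastic volatility model is the entropy-closest martingale measure that fits a given smile. Its description by a Hamilton--Jacobi--Bellman equation has so far been conditional on the existence of an optimal option payoff. For smooth one-factor models, assuming only that an equivalent calibrated model of finite entropy exists, we prove that this description is correct. However, the payoff is a Schwartz distribution, locally in $H^{-1}$ on an open set of full measure. In each of these models there are smiles for which it is not a function, and then no optimal semistatic portfolio exists. When the volatility factor has a compact state space, the payoff has exactly two derivatives fewer than the risk-neutral density wherever that density is positive.
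\end{abstract}

\maketitle

\section{Introduction and Main Results}

Henry-Labord\`ere~\cite{HL} proposed to calibrate a stochastic volatility model by replacing it with the calibrated martingale measure that is nearest in relative entropy. The appeal of this martingale Schr\"odinger bridge lies in its predicted form. It should again be a Markovian stochastic volatility model, with an extra drift in the volatility that is read off from a Hamilton--Jacobi--Bellman (HJB) equation. The terminal condition of that equation should be a European payoff~$g$, the option position of an optimal semistatic portfolio. Duality formulas are given in \cite{HL,Zitridis}, but the description of the bridge assumes that a dual maximizer~$g$ exists; see \cite[Theorem~1.4]{Zitridis}.

This assumption is serious, because semistatic outcomes need not form a closed space, as shown by Acciaio, Larsson and Schachermayer~\cite{ALS}. Nutz, Wiesel and Zhao~\cite{NWZ} proved attainment in a two-period market under a boundedness condition on the reference measure. They use their result~\cite{NWZ2} that, in such a market, a limit of semistatic outcomes still has a function as its option position. Dual attainment for one martingale step between two given marginals is studied in \cite{CMS,CCRW,NW}. In continuous time, attainment is known for a related calibration problem with finitely many options~\cite{CCLR}. To our knowledge, the original problem, with a stochastic volatility model and a full smile, has remained open.

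We show here that the predicted dynamics are correct without any technical condition on the smile, whereas the assumption from which they were derived is false in general. The optimal option exists and is essentially unique, but as a distribution.

Let $\cY$ be an open interval or a circle. Let $\sigma>0$ and $b$ be smooth functions on~$\cY$, with $\sigma$ not constant, and let $\rho\in(-1,1)$ and $\kappa=1-\rho^2$. On the Wiener space of a planar Brownian motion $(W,B)$ with law~$P$ and horizon~$T$, consider
\begin{equation}\label{eq:model}
 dS_t=S_t\,\sigma(Y_t)\,dW_t,\qquad dY_t=b(Y_t)\,dt+\rho\,dW_t+\sqrt\kappa\,dB_t
\end{equation}
with deterministic initial values, $S_0>0$. We suppose that $Y$ does not leave~$\cY$ and impose no growth conditions. After a change of the volatility variable, this covers the lognormal SABR model and the Heston model under the Feller condition. Set $X=\log S$. The process $\Xi=(X,Y)$ has state space $D=\R\times\cY$ and generator
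$$
 L=a(y)A+\rho\sigma(y)\partial_{xy}+\tfrac12\partial_{yy}+b(y)\partial_y,\qquad a=\sigma^2/2,\quad A=\partial_{xx}-\partial_x .
$$
The kernel $\cA=\operatorname{span}\{1,e^x\}$ of~$A$ consists of the positions in cash and forwards.

The smile at maturity~$T$ is encoded by a law~$\nu$ for~$X_T$. Let $\cM(\nu)$ be the set of $Q\sim P$ under which $S$ is a local martingale and $X_T$ has law~$\nu$. With $H$ denoting relative entropy, the problem is
\begin{equation}\label{eq:primal}
 \inf_{Q\in\cM(\nu)}H(Q|P).
\end{equation}
As in~\cite{NWZ}, the standing assumption is
\begin{equation}\label{eq:fin}
 \cMf(\nu):=\{Q\in\cM(\nu):H(Q|P)<\infty\}\neq\emptyset .
\end{equation}
The associated HJB equation is
\begin{equation}\label{eq:HJB}
 u_t+Lu+\frac\kappa2u_y^2=0,
\end{equation}
and a solution $u$ determines the stock position $h[u]:=-e^{-x}(u_x+\rho u_y/\sigma)$. For $g\in C_c^\infty(\R)$, let $u^g$ be the bounded smooth solution on $[0,T]\times D$ with $u^g(T,x,y)=g(x)$, and put
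$$
 \Lambda(g)=u^g(0,\Xi_0),\qquad V^g=g(X_T)-E^\nu[g]+\int_0^Th[u^g](t,\Xi_t)\,dS_t .
$$
We begin with the basic duality, in the form needed below.

\begin{proposition}\label{pr:duality}
Problem~\eqref{eq:primal} has exactly one minimizer~$Q_*$. Let $\cV$ be the set of outcomes $f(X_T)+\int_0^Th\,dS$ such that $f\in L^1(\nu)$, $E^\nu[f]=0$ and $\int h\,dS$ is a $Q_*$-martingale. Then
\begin{equation}\label{eq:duality}
 H(Q_*|P)=\sup_{g\in C_c^\infty(\R)}\big(E^\nu[g]-\Lambda(g)\big)=\sup_{V\in\cV}\big(-\log E^P[e^V]\big).
\end{equation}
The only possible maximizer of the last problem is $V_*:=\log\frac{dQ_*}{dP}-H(Q_*|P)$. If $(g_n)$ is a maximizing sequence for the middle problem, then $V^{g_n}\in\cV$ and $V^{g_n}\to V_*$ in $L^1(Q_*)$.
\end{proposition}

The last problem in~\eqref{eq:duality} is exponential utility maximization for the wealth~$-V$, and $\cV$ corresponds to the larger of the two admissible classes in~\cite{NWZ}. Thus an optimal semistatic portfolio exists if and only if $V_*\in\cV$. Let $Z$ be the density process of~$Q_*$. Our main result is the following.

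\begin{theorem}\label{th:main}
There are an open set $O\subset\R$ of full Lebesgue measure, a distribution $g\in H^{-1}_\loc(O)$ and a solution $u\in C^\infty((0,T)\times D)$ of~\eqref{eq:HJB} with these properties.
\begin{enumerate}[(i)]
\item Under $Q_*$, the dynamics are~\eqref{eq:model} with $b$ replaced by $b+\kappa u_y(t,\Xi_t)$, and
\begin{equation}\label{eq:logdensity}
 \log\frac{Z_t}{Z_s}=u(t,\Xi_t)-u(s,\Xi_s)+\int_s^th[u]\,dS,\qquad 0<s<t<T.
\end{equation}
\item As $t\uparrow T$, we have $u(t,x,y)\to g(x)$ in the sense of distributions on $O\times\cY$.
\item For every maximizing sequence $(g_n)$ there are $\ell_n\in\cA$ such that
$$
 g_n-\ell_n\to g\ \text{ in }H^{-1}_\loc(O),\qquad u^{g_n}-\ell_n\to u\ \text{ in }C^\infty_\loc((0,T)\times D).
$$
\end{enumerate}
Properties (i) and (ii) determine $(u,g)$ up to adding the same element of~$\cA$ to both.
\end{theorem}

We call $g$ the \emph{potential}; the set $O$ is defined in~\eqref{eq:O}. By~(iii), the option positions and the stock positions of a maximizing sequence converge separately. Here is a heuristic reason for the exponent~$-1$. The payoff $e^{i\xi x}$ is sensitive to volatility only during the last $\xi^{-2}$ units of time. After delta hedging, its variance is therefore of order $\xi^{-2}$, which is the weight in the $H^{-1}$ norm.

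Distributions cannot be avoided in any of our models.

\begin{theorem}\label{th:nofunction}
For every model~\eqref{eq:model} and every $\eps>0$, there is a law $\nu$ satisfying~\eqref{eq:fin} and $H(Q_*|P)\le\eps$ whose potential is not an integrable function on any open interval. For this law, $V_*\notin\cV$.
\end{theorem}

In particular, the non-closedness discovered in~\cite{ALS} occurs in the Heston and SABR markets, and it occurs at the utility maximizer. Unlike in~\cite{NWZ2}, the limiting option position is not even a function.

For a compact factor space we can read off the regularity of the potential from the smile. Any model~\eqref{eq:model} can be brought into this form by changing it outside a compact range of the factor.

\begin{theorem}\label{th:regularity}
Let $\cY$ be a circle. Then $\nu$ has a density $f_\nu\in H^1_\loc(\R)$ and $O=\{f_\nu>0\}$. For every open interval $I\subset O$ and every $s\ge-1$,
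\begin{equation}\label{eq:two}
 g\in H^s_\loc(I)\quad\Longleftrightarrow\quad f_\nu\in H^{s+2}_\loc(I).
\end{equation}
Moreover:
\begin{enumerate}[(i)]
\item If $f_\nu$ is smooth and positive, then $g\in C^\infty(\R)$, $u\in C^\infty((0,T]\times D)$, and \eqref{eq:logdensity} also holds for $t=T$, with $u(T,\Xi_T)=g(X_T)$.
\item If $f_\nu$ is piecewise $C^2$ near a point of~$O$ at which $f_\nu'$ jumps, then $V_*\notin\cV$.
\end{enumerate}
\end{theorem}

The kinks in~(ii) arise at the knots when implied volatility is interpolated by a cubic spline. Remark~\ref{rk:feasible} shows that all these cases are compatible with~\eqref{eq:fin}, so that the exponent $-1$ in Theorem~\ref{th:main} is optimal.

The difficulty in Theorem~\ref{th:main} is that duality controls only the derivative $u_y^{g_n}$, and only in $L^2$ of the unknown marginal flow of~$Q_*$. We first remove this weight by testing against a modification of the flow that has the same terminal stock marginal. The idea of testing the potential against a modified calibrated model is taken from~\cite{NWZ}, although the construction is different. To deal with the zeros of the flow, we adapt the argument from stochastic mechanics that a diffusion avoids the nodes of its density~\cite{Zheng}. Next, we recover the payoff from~$u_y$ with a test function modeled on Dupire's equation. Finally, we turn these weak bounds into pointwise ones. As the nonlinearity in~\eqref{eq:HJB} involves only one derivative, the exponential transform does not linearize the equation. We use Bernstein's method on cylinders adapted to the size of the solution (cf.~\cite{DiB}) and subtract explicit singular terms near maturity, in the spirit of~\cite{DD}.

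Our results are local. We make no claim about the growth of~$g$ at extreme strikes or the behavior of~$u$ as $t\downarrow0$. In particular, Theorem~\ref{th:regularity}\,(i) does not assert that $g\in L^1(\nu)$. We also leave open whether~\eqref{eq:two} extends to noncompact factor spaces.

Section~\ref{se:duality} proves Proposition~\ref{pr:duality}, Section~\ref{se:attain} proves Theorem~\ref{th:main}, and Section~\ref{se:reg} proves Theorems~\ref{th:nofunction} and~\ref{th:regularity}.

\section{Wellposedness and Duality}\label{se:duality}

Let $\tcMf$ be the set of $Q\ll P$ with finite entropy under which $S$ is a local martingale, or equivalently, under which $W$ is a Brownian motion in the given filtration. The latter condition is convex and closed in variation. For $Q\in\tcMf$ there is a predictable process $\alpha$ such that $B^Q=B-\int\alpha\,dt$ and $W$ are independent $Q$-Brownian motions and $H(Q|P)=\frac12E^Q\int_0^T\alpha^2\,dt$; see~\cite{Follmer}.

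For $g\in C_c^\infty(\R)$, the existence of a smooth solution $u^g$ with $|u^g|\le\|g\|_\infty$ is classical. One solves the Cauchy problem with the coefficients made bounded and uniformly elliptic outside a large compact set, and passes to the limit by the local estimates for bounded solutions of equations with quadratic gradient growth \cite[Chapter~V]{LSU}. Uniqueness follows from the next lemma, applied with arbitrary starting points.

\begin{lemma}\label{le:identity}
Let $g\in C_c^\infty(\R)$ and $u=u^g$. The stochastic exponential $Z^g$ of $\int\sqrt\kappa u_y\,dB$ is the density process of some $Q^g\in\tcMf$ with $Q^g\sim P$ and $H(Q^g|P)\le2\|g\|_\infty$. For every $Q\in\tcMf$, the integral $\int h[u]\,dS$ is a $Q$-martingale and
\begin{equation}\label{eq:identity}
 H(Q|P)-E^Q[g(X_T)]+\Lambda(g)=\frac12E^Q\int_0^T(\alpha-\sqrt\kappa u_y)^2\,dt=H(Q|Q^g).
\end{equation}
\end{lemma}

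\begin{proof}
It\^o's formula and~\eqref{eq:HJB} give
\begin{equation}\label{eq:ito}
 \log Z^g_t=u(t,\Xi_t)-\Lambda(g)+\int_0^th[u]\,dS .
\end{equation}
With the $Q$-local martingale $N=\int\sqrt\kappa u_y\,dB^Q-\int h[u]\,dS$, this reads
$$
 u(t,\Xi_t)=\Lambda(g)+N_t+\frac12\int_0^t\alpha^2\,ds-\frac12\int_0^t(\alpha-\sqrt\kappa u_y)^2\,ds .
$$
As $u$ is bounded, localization yields the first equality in~\eqref{eq:identity}, and then $E^Q\sup_t|N_t|<\infty$. By the Burkholder--Davis--Gundy inequalities, both orthogonal components of~$N$ are martingales.

Now let $Q$ be defined by $Z^g$ stopped when $\Xi$ leaves a compact set. The last display, evaluated at that stopping time, shows $H(Q|P)\le2\|g\|_\infty$. Hence the stopped densities are uniformly integrable, and $Q^g$ exists with the same entropy bound. The second equality in~\eqref{eq:identity} follows by taking expectations in~\eqref{eq:ito}.
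\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:duality}]
For a finite signed measure $\mu$ on~$\R$, let $\mathcal I(\mu)$ be the infimum of $H(Q|P)$ over all $Q\in\tcMf$ under which $X_T$ has law~$\mu$, with $\inf\emptyset=\infty$. By~\cite{Csiszar}, a finite infimum is attained at a unique measure, which dominates all competitors. For $\mu=\nu$ this measure is equivalent to~$P$ by~\eqref{eq:fin}, so it is the unique solution of~\eqref{eq:primal}.

The entropy sublevel sets in $\tcMf$ are weakly compact in $L^1(P)$. Thus the convex function~$\mathcal I$ is lower semicontinuous for the topology induced by $C_c^\infty(\R)$. Its conjugate is~$\Lambda$ by~\eqref{eq:identity}, and the Fenchel--Moreau theorem gives
\begin{equation}\label{eq:FM}
 \mathcal I(\mu)=\sup_{g\in C_c^\infty(\R)}\Big(\int g\,d\mu-\Lambda(g)\Big).
\end{equation}
For $V\in\cV$, Jensen's inequality shows
$$
 E^P[e^V]=e^{-H(Q_*|P)}E^{Q_*}[e^{V-V_*}]\ge e^{-H(Q_*|P)},
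$$
with equality only if $V=V_*$. On the other hand, $V^g\in\cV$ and $V^g=\log Z_T^g+\Lambda(g)-E^\nu[g]$. This proves~\eqref{eq:duality}. Along a maximizing sequence, $H(Q_*|Q^{g_n})\to0$ by~\eqref{eq:identity}. The last claim now follows from Pinsker's inequality in the form $E^Q|\log\frac{dQ}{dR}|\le H(Q|R)+\sqrt{2H(Q|R)}$.
\end{proof}

\section{Dual Attainment}\label{se:attain}

\subsection{Preliminary Considerations}

We write $\langle\xi\rangle=(1+\xi^2)^{1/2}$, use a hat for the Fourier transform in~$x$, and use a star for formal adjoints. The symbol $\iint$ denotes the Lebesgue integral over all variables. If $\cY$ is a circle, $s\in\R$ and $l\in\mathbb Z$, let $H^{s,l}$ be the space with norm
$$
 \|w\|_{s,l}^2=\int\langle\xi\rangle^{2s}\|\hat w(\xi,\cdot)\|^2_{H^l(\cY)}\,d\xi .
$$
On a bounded time interval, put
\begin{align*}
 \bX^{s,l}&=C_tH^{s,l}\cap L^2_tH^{s+1,l}\cap L^2_tH^{s,l+1},\\
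 \bY^{s,l}&=L^1_tH^{s,l}+L^2_tH^{s-1,l}+L^2_tH^{s,l-1}.
\end{align*}
A property holds \emph{locally} on a set if it holds after multiplication by any smooth function with compact support in that set. Such a support may meet $\{t=T\}$ if the set does. Local statements also make sense when $\cY$ is an interval: we embed the relevant compact part of~$\cY$ in a circle and extend $\sigma>0$ and $b$ smoothly.

The first lemma is standard parabolic regularity, with the two space variables counted separately. We use it for $L$ with $\tau=T-t$ and for $L^*$ with $\tau=t$.

\begin{lemma}\label{le:linear}
Consider $\partial_\tau w=Lw+F$, or the same equation with $L^*$.
\begin{enumerate}[(i)]
\item If $\cY$ is a circle, data $w(0)\in H^{s,l}$ and $F\in\bY^{s,l}$ determine a unique solution in $\bX^{s,l}$, which depends continuously on them. For $F=0$ and $\tau\le T$,
\begin{equation}\label{eq:decay}
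 \|\hat w(\tau,\xi)\|_{H^l}\le Ce^{-c\tau\xi^2}\|\hat w(0,\xi)\|_{H^l}.
\end{equation}
\item Let $U\subset D$ be open and let $w$ be a solution on $(\tau_1,\tau_2]\times U$. If locally $F\in\bY^{s,l}$ and $w\in L^2_\tau H^{-N,-N}$ for some~$N$, then locally $w\in\bX^{s,l}$, with the corresponding estimates. The same holds on $[\tau_1,\tau_2]\times U$ if in addition $w(\tau_1)\in H^{s,l}$ locally.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $J=(1-\eps^2\partial_{yy})^{l/2}$. For smooth $\phi(y)$, the operator $J\phi J^{-1}-\phi$ has norm $O(\eps)$ on $L^2$, since its Fourier matrix has entries bounded by $C\eps\langle n-n'\rangle^{|l|+1}$ times the modulus of the $(n-n')$-th Fourier coefficient of~$\phi$. Writing the uniformly elliptic operator $L$ in divergence form, we obtain for small~$\eps$ that
$$
 \operatorname{Re}\langle JLw,Jw\rangle\le-c\|\nabla Jw\|^2_{L^2}+C\|Jw\|^2_{L^2}.
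$$
The same holds for $L^*$, and for each frequency $\xi$ separately. As $L$ commutes with Fourier multipliers in~$x$, the energy method gives the claims.

(ii) For a cutoff $\phi$, the commutator $[\partial_\tau-L,\phi]$ is of first order in the space variables. Thus (i) gives $w\in\bX^{s',l'}$ locally for very negative $s',l'$. The commutator maps both $\bX^{s'-1,l'}$ and $\bX^{s',l'-1}$ into $\bY^{s',l'}$. Applying (i) to $\phi w$, we can therefore raise either index by one at a time until $(s,l)$ is reached.
\end{proof}

For $Q\in\tcMf$, let $m(t,\cdot)$ be the density of $\Xi_t$ and $j(t,z)=\sqrt\kappa\,E^Q[\alpha_t|\Xi_t=z]\,m(t,z)$. Then
\begin{equation}\label{eq:FP}
 \partial_tm=L^*m-\partial_yj,\qquad\iint j^2/m\le2\kappa H(Q|P).
\end{equation}
For $\chi\in C_c^\infty(\cY)$ we set $p_\chi(t,x)=\int\chi(y)m(t,x,y)\,dy$.

\begin{lemma}\label{le:density}
Locally on $(0,T]\times D$, we have $j\in L^2_tH^{0,-1}$ and $m\in\bX^{1,-2}\cap\bX^{0,-1}$, with bounds that depend on~$Q$ only through an upper bound for $H(Q|P)$. In particular, $p_\chi$ is continuous on $(0,T]\times\R$, its derivatives $\partial_tp_\chi$ and $\partial_{xx}p_\chi$ are locally in~$L^2$ there, and $p_\chi(T,\cdot)\in H^1_\loc(\R)$.
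\end{lemma}

\begin{proof}
We apply Lemma~\ref{le:linear}\,(ii) three times; all spaces are local. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
 \int|\chi j|\,dy\le p_{\chi^2}^{1/2}\Big(\int j^2/m\,dy\Big)^{1/2},
\end{equation}
and the last factor is in $L^2_{t,x}$. First, $j\in L^2_tL^1_{x,y}\subset L^2_tH^{-3/4,-1}$, so $m\in\bX^{1/4,-2}$ and $p_{\chi^2}\in L^\infty_tL^2_x$. Second, \eqref{eq:CS} now gives $j\in L^2_tL^{4/3}_xL^1_y\subset L^2_tH^{-1/4,-1}$, so $m\in\bX^{3/4,-2}$ and $p_{\chi^2}$ is bounded. Third, \eqref{eq:CS} gives $j\in L^2_tH^{0,-1}$. Hence $\partial_yj\in L^2_tH^{0,-2}\subset\bY^{1,-2}\cap\bY^{0,-1}$, and the claims follow.
\end{proof}

The next estimate recovers a function from its sensitivity to the volatility factor. It relies on $\sigma$ not being constant.

\begin{lemma}\label{le:inverse}
Let $G\subset(0,T]\times\R$ be relatively open and connected. Consider smooth functions $w$ on $(0,T]\times D$ such that $w(T,\cdot)$ does not depend on~$y$. There is a linear map $w\mapsto\ell(w)\in\cA$ with the following property. For each $\phi\in C_c^\infty(G\times\cY)$ there are a constant~$C$ and a compact set $\mathcal K\subset G\times\cY$ such that, for all such~$w$,
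$$
 \sup_t\|\phi\,(w-\ell(w))\|_{-1,-1}\le C\big(\|w_y\|_{L^2(\mathcal K)}+\|w_t+Lw\|_{L^1(\mathcal K)}\big).
$$
\end{lemma}

\begin{proof}
We prove the estimate locally in a box $(t_1,t_2)\times I\times K$ whose closure is compact in $G\times\cY$, and up to $t_2$ if $t_2=T$. Here $K$ is open and connected and $a$ is not constant on~$K$. This suffices: $\cA$ is finite-dimensional, so the elements of~$\cA$ obtained on two overlapping boxes differ by a quantity controlled by the right-hand side, and $G$ is connected.

Put $F=w_t+Lw$ and $\cN=\|w_y\|_{L^2}+\|F\|_{L^1}$, with norms taken over the box. Choose $\omega_0,\omega_1\in C_c^\infty(K)$ with
$$
 \int\omega_0=\int a\omega_1=1,\qquad\int a\omega_0=\int\omega_1=0.
$$
Let $U=\int w\omega_0\,dy$ and $R=w-U$, so that $\|R\|_{L^2}\le C\cN$ by Poincar\'e's inequality. Integrating the equation against $\omega_0$ and $\omega_1$ shows that
$$
 U_t\qquad\text{and}\qquad AU+\partial_t\int R\omega_1\,dy
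$$
are bounded by $C\cN$ in $L^1_tH^{-2}(I)$. Let $\bar U$ be the time average of~$U$ against a fixed smooth density with compact support in $(t_1,t_2)$. The second bound gives $\|A\bar U\|_{H^{-2}(I)}\le C\cN$. Hence $\|\bar U-\ell\|_{L^2(I)}\le C\cN$, where $\ell$ is the $L^2(I)$-projection of $\bar U$ onto~$\cA$. The first bound then gives
\begin{equation}\label{eq:Ubound}
 \sup_t\|U(t)-\ell\|_{H^{-2}(I)}\le C\cN .
\end{equation}
Thus $w-\ell$ is controlled in $L^2_tH^{-2,0}$. Since $L^1_{t,x,y}\subset L^1_tH^{-1,-1}$, Lemma~\ref{le:linear}\,(ii) yields the estimate in the interior of the box.

If $t_2=T$, the same lemma applies up to~$T$ once we bound $g-\ell$ in $H^{-1}_\loc(I)$, where $g=w(T,\cdot)$. Let $I'\Subset I$ and $\varphi\in C_c^\infty(I')$. Take $\theta\in C_c^\infty((t_1,T]\times I)$ with $\theta=1$ on $\{T\}\times I'$, and set
$$
 \psi=\theta\,e^{(T-t)\partial_{xx}}\varphi,\qquad\mu=\omega_0A^*\psi+\omega_1\psi_t .
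$$
Plancherel's theorem and the Sobolev embedding give $\|\mu\|_\infty+\|(\partial_t-L^*)\mu\|_{L^2}\le C\|\varphi\|_{H^3}$. Moreover, $\int(\partial_t-L^*)\mu\,dy=\partial_tA^*\psi-A^*\psi_t=0$. Therefore
$$
 \int gA^*\varphi\,dx=\int w(T)\mu(T)\,dz=\iint\big(F\mu+R\,(\partial_t-L^*)\mu\big)\le C\cN\|\varphi\|_{H^3}.
$$
So $\|Ag\|_{H^{-3}(I')}\le C\cN$. Together with~\eqref{eq:Ubound}, this is the required bound.
\end{proof}

\begin{remark}\label{rk:unique}
If two smooth solutions of~\eqref{eq:HJB} on $(0,T)\times D$ have the same $y$-derivative, their difference $\ell(t,x)$ satisfies $\ell_t+a(y)A\ell=0$ for all~$y$. Hence $\ell_t=A\ell=0$ and $\ell\in\cA$.
\end{remark}

\subsection{Proof of Theorem~\ref{th:main}}

From now on, $\alpha,m,j,p_\chi$ refer to~$Q_*$. Define
\begin{equation}\label{eq:O}
 O=\bigcup_{0\le\chi\in C_c^\infty(\cY)}\{x:p_\chi(T,x)>0\},\qquad\Sigma=\big((0,T)\times\R\big)\cup\big(\{T\}\times O\big).
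\end{equation}
The set $O$ is open by Lemma~\ref{le:density}. It has full measure because $Q_*\sim P$ and $\Xi_T$ has a positive density under~$P$. Fix a maximizing sequence $(g_n)$ and write $u^n=u^{g_n}$. By~\eqref{eq:identity},
\begin{equation}\label{eq:weighted}
 E^{Q_*}\int_0^T\big(\alpha_t-\sqrt\kappa\,u^n_y(t,\Xi_t)\big)^2\,dt\to0 .
\end{equation}
The theorem rests on two propositions, which we prove in Sections~\ref{se:energy} and~\ref{se:pointwise}. The first removes the weight~$m$ from the bound implied by~\eqref{eq:weighted}.

\begin{proposition}\label{pr:energy}
The sequence $(u^n_y)$ is bounded in $L^2_\loc(\Sigma\times\cY)$.
\end{proposition}

The second is a local estimate for the HJB equation.

\begin{proposition}\label{pr:pointwise}
Let $\bB'\Subset\bB\Subset D$ be concentric balls and let $u$ be a smooth solution of~\eqref{eq:HJB} on $[t_1,t_2]\times\overline\bB$. Suppose that
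\begin{equation}\label{eq:weakbound}
 \Big|\int u(t,z)\varphi(z)\,dz\Big|\le C_0\|\varphi\|_{1,1},\qquad t\in[t_1,t_2],\ \varphi\in C_c^\infty(\bB).
\end{equation}
Write $\tau=t_2-t$. The following hold on $[t_1,t_2)\times\bB'$, with constants that depend on~$u$ only through~$C_0$.
\begin{enumerate}[(i)]
\item We have $|u|\le C\tau^{-6/7}$ and $|u_y|\le C\tau^{-13/14}$. Every derivative of~$u$ is bounded by a constant times a power of $1/\tau$.
\item If $u(t_2,\cdot)$ does not depend on~$y$, then for every $l\ge0$ we have $|\partial_y^lu|\le C_l\tau^{-3/4}$ and $\|\partial_y^lu\|_{L^2((t_1,t_2)\times\bB')}\le C_l$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: A smooth limit.} Apply Lemma~\ref{le:inverse} with $G=\Sigma$ and put $\ell_n=\ell(u^n)$. By Proposition~\ref{pr:energy} and~\eqref{eq:HJB}, the solutions $u^n-\ell_n$ are bounded in $C_tH^{-1,-1}$, locally on $\Sigma\times\cY$. By Proposition~\ref{pr:pointwise}\,(i), a subsequence converges in $C^\infty_\loc((0,T)\times D)$ to a solution~$u$. Near each point of $\{T\}\times O\times\cY$, this limit inherits the bounds of Proposition~\ref{pr:pointwise}\,(ii). From~\eqref{eq:weighted} we get $\alpha_t=\sqrt\kappa\,u_y(t,\Xi_t)$, and It\^o's formula gives~(i).

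\emph{Step 2: A lower bound for the density.} We claim that
\begin{equation}\label{eq:lower}
 \inf_{\mathcal K\cap\{t<T\}}m>0\qquad\text{for every compact }\mathcal K\subset\Sigma\times\cY .
\end{equation}
With $\beta=\kappa u_y$, we have $\partial_tm=L^*m-\beta m_y-\beta_ym$. Hence $m$ is smooth on $(0,T)\times D$, and it is positive there by the strong maximum principle.

Let $z_0\in O\times\cY$. For a small $R>0$ and $t$ near~$T$, Step~1 gives $|\beta|+|\beta_y|\le\gamma(t):=C(T-t)^{-3/4}$ on $\{|z-z_0|\le2R\}$. Choose $t_1$ so close to~$T$ that $\int_{t_1}^T\gamma\le R$, and put
$$
 r(t)=2R-\int_{t_1}^t\gamma,\qquad\phi=r(t)^2-|z-z_0|^2 .
$$
On $\{\phi>0\}$ we have $\phi_t+\beta\phi_y\le0$. Since $|z-z_0|^2\ge R^2-\phi$, we also have
$$
 L^*(\phi^2)\ge c|z-z_0|^2-C\phi\ge-C'\phi^2 .
$$
Thus $\eps\phi^2\exp(-\int_{t_1}^t(C'+\gamma))$ is a subsolution on $\{\phi>0\}$ that vanishes on the lateral boundary. For small~$\eps$ it lies below~$m$ at time~$t_1$, hence at all times in $[t_1,T)$. This proves~\eqref{eq:lower}.

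\emph{Step 3: Convergence up to maturity.} By \eqref{eq:weighted} and~\eqref{eq:lower}, the whole sequence $(u^n_y)$ is Cauchy in $L^2_\loc(\Sigma\times\cY)$, and so its squares are Cauchy in $L^1_\loc$. Applying Lemma~\ref{le:inverse} to $u^n-u^k$ shows that $u^n-\ell_n$ converges in $C_tH^{-1,-1}$, locally on $\Sigma\times\cY$. The limit is a continuous extension of~$u$ to $t=T$, with terminal value $g:=\lim(g_n-\ell_n)\in H^{-1}_\loc(O)$. This proves (ii) and~(iii). Uniqueness follows from Remark~\ref{rk:unique}.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:energy}}\label{se:energy}

We shall redistribute $m$ in the $y$-variable so that it becomes bounded from below, while preserving its integrals against $1$ and~$a$. These two integrals govern the evolution of the stock marginal. The redistribution is possible wherever $m$ has mass at nonextreme levels of volatility, and we first show that the set of such points is large.

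Fix $\chi_0\in C_c^\infty(\cY)$ with $\chi_0\ge0$, supported in $\{\inf a<a<\sup a\}$ and equal to one on a nonempty open interval~$K_0$. Let
$$
 G=\{(t,x)\in(0,T]\times\R:p_{\chi_0}(t,x)>0\}.
$$

\begin{lemma}\label{le:nodes}
The relatively open set $G$ is connected. For any point of $(0,T]\times\R$ and any neighborhood of it, there is $\eta\in C_c^\infty((0,T]\times\R)$, supported in that neighborhood and equal to one near the point, with $\supp\nabla_{t,x}\eta\subset G$.
\end{lemma}

\begin{proof}
Let $t_1\in(0,T)$. We first show that the curves whose graph lies in~$G$ are dense in $C([t_1,T])$. Let $I$ be a bounded open interval and $p=\zeta p_{\chi_0}$, where $0\le\zeta\in C_c^\infty(\R)$ equals one on~$I$. Let $\varsigma$ be the first time from $t_1$ on at which $\Xi\notin I\times K_0$, capped at~$T$. On $\{t<\varsigma\}$, the law of $X_t$ under $Q_*$ has density at most $p(t,\cdot)$.

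Fix $\eps>0$. By Lemma~\ref{le:density}, $p$ is a uniform limit on $[t_1,T]\times\R$ of smooth functions $q\ge0$ with a common compact support and with $q_t,q_x,q_{xx}$ bounded in~$L^2$. We may assume $p\le q+\eps$. The identity
$$
 \int\frac{q_x^4}{(q+\eps)^2}\,dx=3\int\frac{q_x^2q_{xx}}{q+\eps}\,dx
$$
gives $\|q_x^2/(q+\eps)\|_{L^2}\le3\|q_{xx}\|_{L^2}$. Apply It\^o's formula to $\log(q+\eps)(t,X_t)$ on $[t_1,\varsigma]$. The expected total variation of the drift and the expected quadratic variation are at most
$$
 C\iint\Big(|q_t|+|q_x|+|q_{xx}|+\frac{q_x^2}{q+\eps}\Big)\le C',
$$
where $C'$ does not depend on $q$ or $\eps$. Letting $q\to p$, we obtain
$$
 \sup_{\eps>0}E^{Q_*}\sup_{t_1\le t\le\varsigma}\Big|\log\frac{p(t,X_t)+\eps}{p(t_1,X_{t_1})+\eps}\Big|<\infty .
$$
On the event that $\Xi$ stays in $I\times K_0$ during $[t_1,T]$, we have $p(t_1,X_{t_1})>0$ a.s. By Fatou's lemma, the graph of~$X$ over $[t_1,T]$ then lies in~$G$ a.s. By the support theorem~\cite{SV} and $Q_*\sim P$, the path of $\Xi$ on $[t_1,T]$ has positive probability of being uniformly close to any given continuous path in $I\times K_0$. This proves the density claim.

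Any two small balls in~$G$ are met by one such graph, so $G$ is connected. Given $(t_0,x_0)$ and a small $\delta>0$, take curves $\gamma_\pm$ on $[t_0/2,T]$ with graphs in~$G$ that are within $\delta/2$ of $x_0\pm(\delta-|t-t_0|)$. The set $\{\gamma_-(t)<x<\gamma_+(t)\}$ is a neighborhood of $(t_0,x_0)$ of diameter $O(\delta)$, and its boundary relative to $(0,T]\times\R$ is a compact subset of~$G$. Smoothing its indicator function near that boundary yields~$\eta$.
\end{proof}

The constants $c_0,c_1$ in the next lemma allow us to treat points outside~$G$.

\begin{lemma}\label{le:surgery}
Let $\eta\in C_c^\infty((0,T]\times\R)$, $\theta=\eta^4$ and $0\le\chi\in C_c^\infty(\cY)$. Let $c_0,c_1\in\R$ satisfy $c_0\eta(T,\cdot)=0$, and suppose that $q_0=p_\chi+c_0$ and $q_1=p_{a\chi}+c_1$ satisfy
\begin{equation}\label{eq:cone}
 q_0>0\quad\text{and}\quad\inf a<q_1/q_0<\sup a\qquad\text{on }\supp\eta .
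\end{equation}
For each compact $K\subset\cY$ there are $C$ and $\omega_0\in C_c^\infty(\cY)$ such that
$$
 \iint\theta\mathbf 1_Kv_y^2\le C\Big(1+\iint mv_y^2+\Big|\iint v\,\omega_0\,(c_0\theta_t-c_1A^*\theta)\Big|\Big)
$$
for all smooth solutions $v$ of~\eqref{eq:HJB} on $(0,T]\times D$ with $v(T,\cdot)$ independent of~$y$.
\end{lemma}

\begin{proof}
If $\cY$ is a circle, let $\omega=1$. Otherwise let $\omega(y)=[((y-y_1)(y_2-y))^+]^4$, where $(y_1,y_2)\Subset\cY$ is large. In both cases we can arrange that $\{\omega>0\}$ contains $K\cup\supp\chi$, as well as points at which $a$ lies below, and points at which $a$ lies above, the range of $q_1/q_0$ on $\supp\eta$. Multiplying $\omega$ by positive smooth functions, we obtain probability densities $\omega_\pm$ with $\int a\omega_-<q_1/q_0<\int a\omega_+$ on $\supp\eta$. Define $\bar m=q_-\omega_-+q_+\omega_+$ by
$$
 \int\bar m\,dy=q_0,\qquad\int a\bar m\,dy=q_1 .
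$$
The functions $q_\pm$ are fixed linear combinations of $q_0,q_1$, and they are continuous and positive on $\supp\eta$. Hence $\bar m\ge c\omega$ there.

Let $\mu=\theta(\bar m-\chi m)$. By~\eqref{eq:FP}, $(\partial_t-L^*)\mu=\partial_y(\theta\chi j)+R$, where $R=R_1+R_2$ and
$$
 R_1=(\partial_t-L^*)(\theta\bar m),\qquad R_2=-\theta\chi'j-[\partial_t-L^*,\theta\chi]m .
$$
Since $\int\mu\,dy=c_0\theta$ and $\int a\mu\,dy=c_1\theta$, we have
\begin{equation}\label{eq:Rmean}
 \int R\,dy=c_0\theta_t-c_1A^*\theta,\qquad\int v(T)\mu(T)\,dz=0 .
\end{equation}
The derivatives of $\theta$ up to order two are $O(\eta^2)$, and those of $\omega_\pm$ are $O(\omega^{1/2})$. By Lemma~\ref{le:density}, each of $j,m,m_x,m_y$ is locally in $L^2_tH^{0,-1}$, and $\partial_tq_\pm,\partial_{xx}q_\pm$ are locally in~$L^2$. Thus there is $\Phi\in L^2(dt\,dx)$, independent of~$v$, with
$$
 |R_1|\le\eta^2\Phi\,\omega^{1/2},\qquad\|R_2(t,x,\cdot)\|_{H^{-1}}\le\eta^2\Phi .
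$$
In the $y$-variable, $R_2$ is supported in $\supp\chi$.

Let $\omega_0$ be a smooth probability density with compact support in $\{\omega>0\}$. Put $U=\int v\omega_0\,dy$ and $e=(\int\omega v_y^2\,dy)^{1/2}$. The $H^1$-norm of $v-U$ in~$y$ on a neighborhood of $\supp\chi$ is at most~$Ce$. The Cauchy--Schwarz inequality also gives $|v-U|\le Ce\,\omega^{-3/8}$ on $\{\omega>0\}$. It follows that
$$
 \Big|\int R\,(v-U)\,dy\Big|\le C\eta^2\Phi e .
$$
Pairing the equation for $\mu$ with~$v$ and using \eqref{eq:HJB} and~\eqref{eq:Rmean}, we get
$$
 \frac\kappa2\iint\theta\bar mv_y^2=\iint\theta\chi\Big(\frac\kappa2mv_y^2-jv_y\Big)+\iint R\,(v-U)+\iint U(c_0\theta_t-c_1A^*\theta).
$$
The left-hand side is at least $c\|\eta^2e\|_{L^2}^2$. On the right, the first term is at most $C(1+\iint mv_y^2)$ by~\eqref{eq:FP}. The second is at most $C\|\eta^2e\|_{L^2}$ and can be absorbed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:energy}]
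By~\eqref{eq:weighted}, $\iint m(u_y^n)^2$ is bounded. Condition~\eqref{eq:cone} holds with $\chi=\chi_0$ and $c_0=c_1=0$ whenever $\supp\eta\subset G$. Hence $(u^n_y)$ is bounded in $L^2_\loc(G\times\cY)$. As $G$ is connected, Lemma~\ref{le:inverse} provides $\ell_n'\in\cA$ such that the solutions $v^n=u^n-\ell_n'$ satisfy
\begin{equation}\label{eq:onG}
 \sup_n\Big|\iint v^n\varphi\Big|<\infty\qquad\text{for all }\varphi\in C_c^\infty(G\times\cY).
\end{equation}

Now let $(t_0,x_0)\in\Sigma$. If $t_0<T$, take $\chi=0$, $c_0=1$ and $c_1\in(\inf a,\sup a)$. If $t_0=T$, take $\chi\ge0$ with $p_\chi(T,x_0)>0$, take $c_0=0$, and choose $c_1$ so that the inequalities in~\eqref{eq:cone} hold at $(T,x_0)$. In both cases the hypotheses of Lemma~\ref{le:surgery} hold for every $\eta$ supported close enough to $(t_0,x_0)$. Choose $\eta$ as in Lemma~\ref{le:nodes}. Since $A^*$ annihilates constants, $c_0\theta_t-c_1A^*\theta$ has compact support in~$G$. Lemma~\ref{le:surgery} for $v=v^n$ and~\eqref{eq:onG} now bound $\iint\theta\mathbf 1_K(u^n_y)^2$ for every compact $K\subset\cY$.
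\end{proof}

\subsection{Proof of Proposition~\ref{pr:pointwise}}\label{se:pointwise}

We begin with a gradient bound that is explicit in the size of the solution.

\begin{lemma}\label{le:gradient}
Let $M\ge1$ and $r>0$. Suppose that a smooth solution of~\eqref{eq:HJB} satisfies $|u|\le M$ on $[t_0,t_0+r^2]\times\mathcal R$, where
$$
 \mathcal R=\{|x-x_0|\le r,\ |y-y_0|\le r\sqrt M\}\subset\overline\bB .
$$
Then, at time $t_0$ and on the concentric rectangle of half the size,
$$
 |u_x|\le CM/r,\qquad|u_y|\le C\sqrt M/r,
$$
where $C$ depends only on $\bB$ and the model.
\end{lemma}

\begin{proof}
Let $\eps=M^{-1/2}$ and $v(t,x,y)=M^{-1}u(t_0+r^2t,x_0+rx,y_0+r\sqrt My)$. On $[0,1]\times[-1,1]^2$ we have $|v|\le1$ and $v_t+L_\eps v+\frac\kappa2v_y^2=0$, where
$$
 L_\eps=a(\partial_{xx}-r\partial_x)+\eps\rho\sigma\partial_{xy}+\tfrac12\eps^2\partial_{yy}+r\eps b\partial_y .
$$
The rescaled functions $a,\sigma,b$ have uniformly bounded derivatives because $r\sqrt M$ is bounded. Put
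$$
 \cL=\partial_t+L_\eps+\kappa v_y\partial_y,\qquad\Gamma(f)=af_x^2+\eps\rho\sigma f_xf_y+\tfrac12\eps^2f_y^2 .
$$
Then $\cL(f^2)=2f\cL f+2\Gamma(f)$, and $\Gamma(f)$ is comparable to $f_x^2+\eps^2f_y^2$. Let $\Theta=(1+v_x^2+v_y^2)^{1/2}$ and $d=(\Gamma(v_x)+\Gamma(v_y))^{1/2}$. The equation and its derivatives give
$$
 \cL v=\tfrac\kappa2v_y^2,\qquad\cL v_x=0,\qquad|\cL v_y|\le C(d+\Theta).
$$
We have $\Theta\cL\Theta=v_y\cL v_y+d^2-\Gamma(\Theta)$ and $\Gamma(\Theta)\le d^2$. Using $d\le(d^2-\Gamma(\Theta))^{1/2}+\Gamma(\Theta)^{1/2}$ and Young's inequality for the first bound, and $v+2\ge1$ for the second, we obtain
$$
 \cL\Theta\ge-C\Theta-C\,\Gamma(\Theta)^{1/2},\qquad\cL(v+2)^2\ge c(\Theta^2-1).
$$

Let $0\le\eta\le1$ be a smooth cutoff that equals one on $\{0\}\times[-\frac12,\frac12]^2$ and vanishes near $t=1$ and near the lateral boundary. For a constant $k\ge1$, consider a maximum point of $\Psi=\eta^2\Theta+k(v+2)^2$. If $\eta=0$ there, then $\Psi\le9k$. Otherwise the spatial gradient of $\Psi$ vanishes and $\cL\Psi\le0$ at this point. The first fact yields $\Gamma(\Theta)^{1/2}\le Ck\Theta/\eta^2$. Since $|\cL\eta^2|\le C\Theta$, the second yields
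$$
 0\ge ck(\Theta^2-1)-C\Theta^2-Ck\Theta/\eta .
$$
For a sufficiently large fixed~$k$, this implies $\eta\Theta\le C$. In either case $\max\Psi\le C$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:pointwise}]
We shrink the ball finitely many times without further mention.

\emph{Step 1: Proof of (i).} Let $\delta(t,z)=\min\{\tau^{1/14},\operatorname{dist}(z,\partial\bB)\}$. Let $(t_0,z_0)$ maximize $\delta^{12}|u|$, and write $\delta$ and $M$ for the values of $\delta$ and $|u|$ at that point. We show $\delta^{12}M\le C$, and may assume $M\ge1$ and $\delta>0$. By maximality, $|u|\le2^{12}M$ for $0\le t-t_0\le(\delta/2)^{14}$ and $|z-z_0|\le\delta/2$. Thus Lemma~\ref{le:gradient} applies with
$$
 r=c\min\{\delta^7,\delta/\sqrt M\}.
$$
It shows that $u(t_0,\cdot)$ has constant sign and modulus at least $M/2$ on a rectangle with sides comparable to $r$ and $r\sqrt M$. Testing~\eqref{eq:weakbound} with a bump function adapted to this rectangle gives
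$$
 M\cdot r^2\sqrt M\le C(r^2\sqrt M)^{-1/2},\qquad\text{that is,}\qquad M^{7/4}r^3\le C .
$$
For both possible values of~$r$, this is the bound $\delta^{12}M\le C$. Hence $|u|\le C\tau^{-6/7}$.

A second application of Lemma~\ref{le:gradient}, with $M=C\tau^{-6/7}$ and $r=c\sqrt\tau$, gives $|u_y|\le C\tau^{-13/14}$. Now $u$ and the right-hand side of $u_t+Lu=-\frac\kappa2u_y^2$ are polynomially bounded in $1/\tau$. The interior $L^p$ and Schauder estimates on cylinders of size $c\sqrt\tau$ then give polynomial bounds for all derivatives, by induction.

\emph{Step 2: An approximate solution.} For (ii), it suffices to consider small~$\tau$, which we now use as the time variable. We may assume that $\cY$ is a circle. Let $\tilde g$ be $u(t_2,\cdot)$ times a cutoff in~$x$ that equals one on the region of interest. Then $\tilde g$ is smooth, and $\|\tilde g\|_{H^{-1}}\le C$ by~\eqref{eq:weakbound}. For $\theta\ge0$, write $v\in\cO(\theta)$ if for all $l$ and $\tau$,
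$$
 \|v\|_{L^2(0,\tau;H^{0,l})}\le C_l\tau^\theta,\qquad\int\|\hat v(\tau,\xi)\|_{H^l}\,d\xi\le C_l\tau^{\theta-3/4}.
$$
The second bound implies $|\partial_y^lv|\le C_l'\tau^{\theta-3/4}$. By~\eqref{eq:decay}, $e^{\tau L}\tilde g\in\cO(0)$. Define
$$
 \mathcal B(v,w)(\tau)=\frac\kappa2\int_0^\tau e^{(\tau-s)L}(v_yw_y)(s)\,ds .
$$
We claim that $\mathcal B$ maps $\cO(\theta)\times\cO(\theta')$ into $\cO(\theta+\theta'+\frac14)$. Put $F=v_yw_y$. Since $H^l$ is an algebra for $l\ge1$,
$$
 \int_0^\tau\sup_\xi\|\hat F(s,\xi)\|_{H^l}\,ds\le C\tau^{\theta+\theta'},\qquad\int\|\hat F(s,\xi)\|_{H^l}\,d\xi\le Cs^{\theta+\theta'-3/2}.
$$
The norm of $e^{-cs\xi^2}$ in $L^2((0,\tau)\times\R)$ is $C\tau^{1/4}$, so \eqref{eq:decay} and the first inequality give the first required bound. For the second, use the first inequality and $\int e^{-c(\tau-s)\xi^2}d\xi\le C\tau^{-1/2}$ for $s\le\tau/2$, and use the second inequality for $s\ge\tau/2$. Both parts are $O(\tau^{\theta+\theta'-1/2})$, which proves the claim.

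Set $v^0=0$ and $v^{i+1}=e^{\tau L}\tilde g+\mathcal B(v^i,v^i)$. By induction, $v^i\in\cO(0)$ and $v^{i+1}-v^i\in\cO(i/4)$. The function $v^{i+1}$ solves~\eqref{eq:HJB} up to the error $\frac\kappa2((v^{i+1}_y)^2-(v^i_y)^2)=O(\tau^{i/4-3/2})$. Thus, for any $N>0$, there is a smooth $v\in\cO(0)$ with $v(0)=\tilde g$ that solves~\eqref{eq:HJB} up to a uniform error $O(\tau^N)$.

\emph{Step 3: Comparison.} In the region of interest, $w=u-v$ is continuous, vanishes at $\tau=0$, and satisfies
$$
 \partial_\tau w=Lw+\beta w_y+O(\tau^N),\qquad|\beta|\le C\tau^{-13/14},\qquad|w|\le C\tau^{-6/7},
$$
where $\beta=\frac\kappa2(u_y+v_y)$. Represent $w(2\tau,\cdot)$ in terms of $w(\tau,\cdot)$ by the diffusion with generator $L+\beta\partial_y$, stopped once it has moved a distance $\tau^{1/15}$. Its drift moves it by only $O(\tau^{1/14})$. Hence, for small~$\tau$, it is stopped with probability at most $C\exp(-c\tau^{-13/15})$. For concentric balls $\bB_R$ of radius~$R$, this gives
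$$
 \sup_{\bB_R}|w(2\tau,\cdot)|\le\sup_{\bB_{R+\tau^{1/15}}}|w(\tau,\cdot)|+C\tau^N .
$$
Iterate along the times $2^{-k}\tau$. The radii grow by $O(\tau^{1/15})$ in total, and since $w(0)=0$ we obtain $|w|\le C\tau^N$.

By Steps 1 and~2, the derivatives of $w$ in~$y$ up to order $2l$ are bounded by a power of $1/\tau$ whose exponent does not depend on~$N$. Taking $N$ large and interpolating shows that $\partial_y^lw$ is bounded. Since $v\in\cO(0)$, this proves~(ii).
\end{proof}

\section{Admissibility and Regularity}\label{se:reg}

\subsection{Preliminary Considerations}

To exclude an optimal portfolio, we must rule out that $V_*$ has some other representation with an integrable option.

\begin{lemma}\label{le:necessary}
If $V_*\in\cV$, then $g\in L^1_\loc(O)$.
\end{lemma}

\begin{proof}
Let $V_*=f(X_T)+\int_0^Th\,dS$ as in the definition of~$\cV$. Then
\begin{equation}\label{eq:repr}
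 f(X_T)-\frac12\int_0^T\alpha^2\,dt=-H(Q_*|P)+\int_0^T\alpha\,dB^{Q_*}-\int_0^Th\,dS,
\end{equation}
and both integrals are $Q_*$-martingales. By Theorem~\ref{th:main}, $\Xi$ solves an equation with smooth coefficients on $(0,T)$ and is Markov under~$Q_*$. Hence there is a function~$v$ with
$$
 v(t,\Xi_t)=E^{Q_*}\Big[f(X_T)-\frac12\int_t^T\alpha^2\,ds\,\Big|\,\mathcal F_t\Big].
$$
We claim that $v$ has a smooth version solving
\begin{equation}\label{eq:linv}
 v_t+Lv+\kappa u_yv_y=\tfrac\kappa2u_y^2\qquad\text{on }(0,T)\times D .
\end{equation}
Fix $t'<T$. Approximate $v(t',\cdot)$ in $L^1(m(t'))$ by test functions, and $\frac\kappa2u_y^2$ from below by test functions. The resulting conditional expectations solve the corresponding linear equations on $(0,t')\times D$. They converge to~$v$ in $L^1(m)$, hence in $L^1_\loc$ by~\eqref{eq:lower}. So \eqref{eq:linv} holds in distributions, and $v$ is smooth by parabolic regularity.

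Take conditional expectations in~\eqref{eq:repr} and compare the $dB^{Q_*}$-terms with It\^o's formula. This gives $v_y=u_y$. Then \eqref{eq:linv} becomes~\eqref{eq:HJB}, and $v-u\in\cA$ by Remark~\ref{rk:unique}. The variables $v(t,\Xi_t)$ are uniformly $Q_*$-integrable. By~\eqref{eq:lower}, the functions $u(t,\cdot)$, $T/2\le t<T$, are therefore uniformly integrable on compact subsets of $O\times\cY$. Their distributional limit~$g$ is locally integrable by the Dunford--Pettis theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{th:nofunction}}

We construct the potential as a lacunary series. In Step~1, $g$ and $g'$ denote generic test functions.

\emph{Step 1: Fast oscillations have little effect.} Let $\eta\in C_c^\infty(\R)$ and $f_k(x)=\eta(x)\sin(kx)$. We claim that
\begin{equation}\label{eq:RL}
 E^Q[f_k(X_T)]\to0\quad\text{as }k\to\infty,\quad\text{uniformly over }Q\in\tcMf\text{ with }H(Q|P)\le C .
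\end{equation}
The densities of these measures are uniformly integrable, so $E^Q[1-\chi(Y_T)]$ is uniformly small for a suitable cutoff $0\le\chi\le1$. For fixed~$\chi$, the uniform $H^1_\loc$ bound in Lemma~\ref{le:density} gives $E^Q[\chi(Y_T)f_k(X_T)]=O(1/k)$. This proves~\eqref{eq:RL}.

For $g,g'\in C_c^\infty(\R)$, the identity~\eqref{eq:identity} implies
\begin{equation}\label{eq:pair}
 H(Q^g|Q^{g'})=E^{Q^g}[(g-g')(X_T)]-\Lambda(g)+\Lambda(g').
\end{equation}
The entropies $H(Q^{g+f_k}|P)$ are bounded in~$k$ by Lemma~\ref{le:identity}. Adding \eqref{eq:pair} for the pair $(g,g+f_k)$ in both orders and using~\eqref{eq:RL}, we find that both relative entropies tend to zero. Hence $Q^{g+f_k}\to Q^g$ in variation and $\Lambda(g+f_k)\to\Lambda(g)$. Using \eqref{eq:pair} again, and $Q^0=P$,
$$
 H(Q^{g+f_k}|Q^{g'})\to H(Q^g|Q^{g'}),\qquad H(P|Q^{g+f_k})\to H(P|Q^g).
$$

\emph{Step 2: The construction.} Let $\eta_n\in C_c^\infty(\R)$ equal one on $[-n,n]$. Set $g_0=0$, $k_0=1$, $g_n=g_{n-1}+\eta_n\sin(k_n\,\cdot)$ and $Q_n=Q^{g_n}$. By Step~1, we can choose $k_n\ge2k_{n-1}$ inductively so large that
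$$
 \|Q_n-Q_{n-1}\|_{\mathrm{TV}}\le2^{-n},\qquad H(P|Q_n)<1,\qquad H(Q_n|Q_i)<\eps2^{-i}\quad(0\le i<n).
$$
Let $Q$ be the limit in variation and $\nu$ the law of $X_T$ under~$Q$. Lower semicontinuity gives $H(P|Q)\le1$ and $H(Q|Q_i)\le\eps2^{-i}$. In particular, $Q\in\cMf(\nu)$ and $H(Q|P)\le\eps$. By~\eqref{eq:identity},
$$
 E^\nu[g_n]-\Lambda(g_n)=H(Q|P)-H(Q|Q_n)\to H(Q|P).
$$
In view of~\eqref{eq:duality}, we conclude that $Q=Q_*$ and that $(g_n)$ is a maximizing sequence.

By Theorem~\ref{th:main}\,(iii), on every bounded interval in~$O$ the potential~$g$ is the sum of a smooth function and the distribution $\sum_n\sin(k_nx)$. If $\varphi$ is a test function on that interval with $\int\varphi=1$, the rapid decay of $\hat\varphi$ gives $\langle g,\varphi\sin(k_n\,\cdot)\rangle\to\frac12$. By the Riemann--Lebesgue lemma, $g$ is not an integrable function there. Lemma~\ref{le:necessary} shows $V_*\notin\cV$. \qed

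\subsection{Proof of Theorem~\ref{th:regularity}}

As $\cY$ is compact, we can take $\chi=1$ in Lemma~\ref{le:density}. Thus $f_\nu=p_1(T,\cdot)\in H^1_\loc(\R)$ and $O=\{f_\nu>0\}$. Below, a second index $\infty$ means ``for every~$l$'' and a second index $-\infty$ means ``for some~$l$''. We use the product rules
\begin{equation}\label{eq:product}
 H^r\cdot H^r\subset H^{r-3/4},\qquad H^{r'}\cdot H^r\subset H^{r\wedge r'}\qquad(r\ge0,\ r'\ge1)
\end{equation}
on~$\R$. Their proofs involve only the moduli of Fourier transforms. They therefore extend to the spaces $H^{r,l}$, because $H^{|l|}(\cY)$ acts on $H^l(\cY)$ by multiplication for $l\neq0$.

\emph{Step 1: From the potential to the density.} Let $g\in H^s_\loc(I)$ with $s\ge-1$. We claim that, locally on $(0,T]\times I\times\cY$,
\begin{equation}\label{eq:direct}
 u\in\bX^{s,\infty},\qquad u_y^2\in L^1_tH^{s+1/4,\infty},\qquad m\in\bX^{s+2,-\infty}.
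\end{equation}
The proof of Theorem~\ref{th:main} gave $u\in L^2_tH^{0,\infty}$. If $u\in L^2_tH^{r+1,\infty}$ with $r\ge-1$, then $u_y^2\in L^1_tH^{r+1/4,\infty}$ by~\eqref{eq:product}, and Lemma~\ref{le:linear} yields $u\in\bX^{s\wedge(r+1/4),\infty}$. Iterating proves the first two claims.

Next, $m\in\bX^{1,-2}$ by Lemma~\ref{le:density}. If $m\in\bX^{r,-\infty}$ with $r\ge1$, then $j=\kappa mu_y\in L^2_tH^{r\wedge(s+1),-\infty}$, so that $m\in\bX^{(r+1)\wedge(s+2),-\infty}$. Iterating proves the third claim. In particular, $f_\nu\in H^{s+2}_\loc(I)$.

\emph{Step 2: An elliptic operator.} Fix $\eta\in C_c^\infty(I)$. Let $\tilde\eta\in C_c^\infty(I)$ equal one on $\supp\eta$, and let $\vartheta(t)$ be smooth, equal to one near~$T$ and zero on $[0,T/2]$, both with values in $[0,1]$. We work on $[T/2,T]$. By~\eqref{eq:lower}, $\tilde m:=\tilde\eta m+1-\tilde\eta\ge c>0$. For functions of~$x$, define
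$$
 \sG\psi=\partial_ye^{(T-t)L}\psi,\qquad\langle\sK\psi,\psi'\rangle=\kappa\iint\vartheta\,\tilde m\,\sG\psi\,\sG\psi' .
$$
The operator $\sG$ commutes with Fourier multipliers and maps $H^r$ into $L^2_tH^{r+1,\infty}$. By Lemma~\ref{le:density} and~\eqref{eq:product}, $\sK:H^{-1}\to H^1$ is bounded.

Write $e^{\tau L}e^{i\xi x}=e_\xi(\tau,y)e^{i\xi x}$. For $\tau\le\xi^{-2}$, the function $e^{-a(y)\xi^2\tau}$ solves the equation for $e_\xi$ up to an error of order $|\xi|$ in $H^1(\cY)$. By~\eqref{eq:decay} and Duhamel's formula, it differs from $e_\xi$ by $O(1/|\xi|)$ in $H^1(\cY)$. As $a$ is not constant, $\|\partial_ye_\xi(\tau)\|_{L^2}\ge c$ for $\frac12\le\xi^2\tau\le1$ and large $|\xi|$. Hence $\langle\sK\psi,\psi\rangle\ge c\|\psi\|^2_{H^{-1}}$ for real $\psi$ with only large frequencies. For such~$\psi$,
\begin{equation}\label{eq:elliptic}
 c\|\psi\|_{H^{-1}}\le\|\sK\psi\|_{H^1}\le C\|\psi\|_{H^{-1}} .
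\end{equation}

\emph{Step 3: The calibration constraint at high frequencies.} Let $\Delta_\lambda$ be the Littlewood--Paley operator with smooth even symbol $\varphi(\xi/\lambda)$, for dyadic $\lambda\ge1$. We show that $g\in H^s_\loc(I)$, $s\ge-1$, implies
\begin{equation}\label{eq:main}
 \big\|\Delta_\lambda(\eta f_\nu)-\sK\Delta_\lambda(\eta g)\big\|_{H^1}\le C\lambda^{-s-5/4}.
\end{equation}
By \eqref{eq:direct} and Lemma~\ref{le:linear}, $\eta u-e^{(T-t)L}(\eta g)\in\bX^{s+1/4,\infty}$. Hence $\eta u_y-\sG(\eta g)\in L^2_tH^{s+5/4,\infty}$. Also $[\partial_t-L^*,\vartheta\eta]m\in L^2_tH^{s+2,-\infty}$. Thus \eqref{eq:FP} and~\eqref{eq:product} give
$$
 (\partial_t-L^*)(\vartheta\eta m)=-\kappa\,\partial_y\big(\vartheta\tilde m\,\sG(\eta g)\big)+R,\qquad R\in L^2_tH^{s+5/4,-\infty}.
$$
Pairing this equation with $e^{(T-t)L}\Delta_\lambda\psi$, we obtain
$$
 \big\langle\Delta_\lambda(\eta f_\nu)-\sK\Delta_\lambda(\eta g),\psi\big\rangle=\kappa\iint\vartheta\,\big([\Delta_\lambda,\tilde m-1]\sG(\eta g)\big)\,\sG\psi+\iint(\Delta_\lambda R)\,e^{(T-t)L}\psi .
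$$
The last term is at most $C\lambda^{-s-5/4}\|\psi\|_{H^{-1}}$. For the commutator, put $r=s+1\ge0$ and note that
$$
 |\varphi(\xi/\lambda)-\varphi(\xi'/\lambda)|\le C\lambda^{-r-1/3}\langle\xi-\xi'\rangle^{r+1/3}\langle\xi'\rangle^r,
$$
since the left side is $O((|\xi-\xi'|/\lambda)^{1/3})$ and vanishes unless $|\xi|\vee|\xi'|\ge c\lambda$. As $\tilde m-1\in L^\infty_tH^{r+1,-\infty}$, its Fourier transform times $\langle\xi\rangle^{r+1/3}$ is integrable in~$\xi$, uniformly in~$t$. Since $\sG(\eta g)\in L^2_tH^{r,\infty}$, Young's convolution inequality bounds the commutator in $L^2_tH^{0,-\infty}$ by $C\lambda^{-s-4/3}$. This proves~\eqref{eq:main}.

\emph{Step 4: Conclusion.} Let $f_\nu\in H^{s'+2}_\loc(I)$, and suppose $g\in H^s_\loc(I)$ for some $s\in[-1,s')$. By \eqref{eq:elliptic} and~\eqref{eq:main}, for large~$\lambda$,
$$
 \|\Delta_\lambda(\eta g)\|_{H^{-1}}\le C\|\Delta_\lambda(\eta f_\nu)\|_{H^1}+C\lambda^{-s-5/4}.
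$$
Hence $g\in H^{s'\wedge(s+1/8)}_\loc(I)$. Starting from $s=-1$, we reach $s'$ in finitely many steps. Together with Step~1, this proves~\eqref{eq:two}. Assertion~(i) follows from \eqref{eq:two}, \eqref{eq:direct} and~\eqref{eq:HJB}.

For (ii), suppose that $V_*\in\cV$. By Lemma~\ref{le:necessary}, $g\in L^1_\loc(O)\subset H^{-5/8}_\loc(O)$. Let $\eta$ have small support and equal one near the kink. The Riemann--Lebesgue lemma gives $\|\Delta_\lambda(\eta g)\|_{H^{-1}}=o(\lambda^{-1/2})$. Then \eqref{eq:main} with $s=-5/8$ yields $\|\Delta_\lambda(\eta f_\nu)\|_{H^1}=o(\lambda^{-1/2})$. But $(\eta f_\nu)''$ is a nonzero multiple of a Dirac mass plus an $L^2$ function, so this norm is comparable to $\lambda^{-1/2}$. This contradiction proves~(ii). \qed

\begin{remark}\label{rk:feasible}
Let $\nu_0$ be the law of $X_T$ under~$P$ and let $I$ be a compact interval. If $\phi\in H^1(\R)$ is supported in~$I$, is orthogonal to~$\cA$ and has sufficiently small norm, then $\nu=\nu_0+\phi\,dx$ satisfies~\eqref{eq:fin}.

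To see this, let $g\in C_c^\infty(\R)$. By~\eqref{eq:identity},
$$
 \mathcal E:=\Lambda(g)-E^{\nu_0}[g]=\frac\kappa2E^P\int_0^T(u_y^g)^2\,dt .
$$
The density of $\Xi_t$ under~$P$ is continuous and positive on $(0,T]\times D$. Lemma~\ref{le:inverse} thus gives $|\int g\phi\,dx|\le C\|\phi\|_{H^1}(\mathcal E^{1/2}+\mathcal E)$. If $2C\|\phi\|_{H^1}<1$, then \eqref{eq:FM} shows $\mathcal I(\nu_0+2\phi\,dx)<\infty$. The average of the corresponding minimizer and~$P$ belongs to $\cMf(\nu)$.

When $\cY$ is a circle, $\nu_0$ has a smooth positive density, so $f_\nu$ has the same local regularity as~$\phi$. In particular, kinks are feasible. If $\phi\notin H^s$ for all $s>1$, then \eqref{eq:two} shows that the potential does not belong to $H^s_\loc$ for any $s>-1$.
\end{remark}

\end{document}
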